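# THE PRICE OF SPEED FOR WATERMARKS IN TREE-BASED SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Draft trees make watermarked generation faster, but how much detectability must be given up for that speed has not been known. We determine this trade-off for large trees, over all unbiased decoders and all detectors. Suppose that a target pass evaluates $B$ prefixes, the target diverges from the draft by $D$ nats per token, and we require $L$ tokens per pass. Let $G=\log B-DL$. When the draft's errors are independent and centered, the best achievable negative log $p$-value falls short of the text's entropy by $\Theta(\log(1+L/G^2))$ nats per pass. For $G\le\sqrt L$, the loss is $\log(\sqrt L/G)+O(1)$. These results cover every speed up to within $O(\log\log B)$ tokens of the maximum. Near that maximum the loss is about $\frac12\log L$, the cost of locating where each pass ended. Every token-by-token verifier, including vocabulary partitioning, loses $\Omega(L)$. Our decoder is exactly unbiased, and its guarantees do not require independent errors.

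## 1 INTRODUCTION

A deployed language model should be both fast and traceable. Speculative decoding provides speed by checking many drafted tokens in one target pass (Leviathan et al., 2023; Chen et al., 2023; Miao et al., 2024). Unbiased watermarks provide traceability by coupling the text to a key (Aaronson, 2023; Dathathri et al., 2024). Both use the randomness of sampling, and they can conflict (Hu & Huang, 2024).

Anonymous (2027) combine the two by drafting one token from each block of a pseudorandom vocabulary partition. They identify *source ambiguity* as the obstacle: the detector does not see how verification went. Their partition leaves two possible sources per token. They prove that finer partitions never accept less often, and they observe that detection tends to weaken as the tree widens. They also point out that maximal watermark strength does not imply detectability, since the detector lacks the target model. This leaves a question open: *for a given tree size and speed, how much evidence can any unbiased watermark give to such a detector?*

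An answer needs a scheme that (**R1**) preserves the target distribution exactly, (**R2**) reaches the prescribed speed, and (**R3**) is detected without the target model. It also needs (**R4**) a proof that no other scheme does better.

**Contributions.** We meet all four requirements for large trees.

- **A decoder with cheap boundaries.** We watermark only the endpoints of target passes and make these endpoints cheap to describe. The decoder is unbiased and produces $L$ tokens per pass (**R1**, **R2**). It loses $O(\log(1+L/G^2))$ nats per pass, even with a detector that runs no model (**R3**).
- **A matching converse.** When the draft's errors are unpredictable, no choice of key, tree, verifier and detector does better (**R4**). For $G\le\sqrt L$ and detectors that may run the draft, the two bounds differ by an additive constant.
- **A separation from existing methods.** Token-by-token verification loses $\Omega(L)$ nats per pass at every tree size.

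The converse shows which ambiguity cannot be removed. In any nearly optimal scheme at high speed, the key and text must reveal roughly where each pass ended. That information is subtracted from the evidence.

**Paper organization.** Section 2 gives the model. Section 3 presents the decoder and the theorems, and Section 4 discusses their scope. App. A covers related work, and App. B contains the proofs.

## 2 PRELIMINARIES

**Target and draft.** Let $P$ and $Q$ be the target and draft models on a finite vocabulary. Prefixes are nodes of a tree, and $P(z\mid v)$ is the probability of continuing from $v$ to its descendant $z$. The draft is fixed. The target may be fixed or random. For a text $W\sim P$, put

$$S_t=-\log P(W_{1:t}),\qquad K_t=\log\frac{P(W_{1:t})}{Q(W_{1:t})},\qquad \mathcal F_t=\sigma(W_{1:t},K_{1:t}).$$

Logarithms are natural. Expectations include the randomness of $P$.

**Schemes.** A scheme specifies a decoder and a detector for each length $T$.

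- The decoder draws all its randomness from a key $\zeta$ independent of $P$. It works in *passes*. Each pass returns $P(\cdot\mid v)$ for at most $B$ prefixes $v$, chosen using $\zeta$ and earlier answers. For every realization of $P$, the output $W_{1:T}$ must have law $P$.
- The detector is a function $p(\zeta,w)\in[0,1]$ with $\mathbb P_\zeta(p(\zeta,w)\le\alpha)\le\alpha$ for every fixed text $w$ and every $\alpha$.

Both may depend on $Q$ and on the law of $P$. As in Pankratov & Alistarh (2025), draft computation is not charged. A detector is *model-free* if it uses only the key, the text and a few numerical parameters.

**Definition 2.1 (Speed and deficit).** The *speed* of a scheme is $\liminf_T T/\mathbb E[\text{number of passes}]$. Its *deficit* is

$$\Delta=\limsup_{T\to\infty}\frac1T\Big(\mathbb E S_T-\mathbb E[-\log p(\zeta,W)]\Big).$$

Let $\Delta^*(B,L)$ be the infimum of $\Delta$ over schemes of speed at least $L$.

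The entropy $\mathbb ES_T$ is the maximal watermark strength of He et al. (2026). So $\Delta$ is the part of that strength that the detector fails to receive, per token. We call $L\Delta$ the *loss per pass*.

**Assumption 1 (Regularity).** All next-token probabilities of $P$ and $Q$ are at least $e^{-b}$. There are $H,D>0$ such that, for all $s,t\ge0$,

$$\big|\mathbb E[S_{t+s}-S_t\mid\mathcal F_t]-Hs\big|\le b,\qquad \big|\mathbb E[K_{t+s}-K_t\mid\mathcal F_t]-Ds\big|\le b.$$

By geometric mixing, this holds with some $b$ for every pair of finite-context softmax models with positive KL rate. Our decoder needs nothing more. A converse also needs uncertainty about $P$, because a decoder that already knows $P$ needs no passes.

**Assumption 2 (Unpredictable draft errors).** The vectors $P(\cdot\mid v)$ are independent across $v$, and each takes finitely many values. For all $v,w$, we have $\mathbb EP(w\mid v)=Q(w\mid v)$ and $\operatorname{Var}\log P(w\mid v)\ge1/b$.

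For example, both assumptions hold if $Q$ is any finite-context softmax model and $P$ is a bounded perturbation of this kind with expected KL divergence $D$ at every prefix.

**Conventions.** We write

$$a=\log B,\qquad G=a-DL,$$

and call $G$ the *slack*. Constants $c,C,C_0,\ldots$ are positive and depend only on $b$ and $D$, as do those implicit in $O$, $\Omega$ and $\Theta$. The values of $c$ and $C$ may change between occurrences. Throughout, $B$ exceeds a constant of this kind.

## 3 METHOD

The decoder keeps a weighted set of prefixes. Each pass advances all of them to their next *checkpoints*. A checkpoint survives if its pseudorandom number falls below a threshold, and its weight is then divided by that threshold. The small numbers along the surviving path are the watermark.

### 3.1 ALGORITHM DESCRIPTION

**Main motivation: the detector pays for what it must guess.** The checkpoints and thresholds depend on $P$, so the detector must search over them. Rounding them to a coarse grid shrinks this search. The rounding error is stored in the weights and carried to the next pass, so it costs no evidence. However, an error of $g$ nats requires $e^{O(g)}$ times as many candidates. The slack pays for these.

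Assume $C_0\log a\le G\le a/2$, with $C_0=13(27+b)$. If $G>a/2$, we run the algorithm at the higher speed $a/(2D)$. Set

$$g=\Big\lfloor\frac G{27+b}\Big\rfloor,\qquad J=\lceil a^2\rceil,\qquad\eta=a^{-3}.$$

The key contains an independent $U_z\sim\mathrm{Unif}[0,1]$ for every prefix $z$, and separate randomness for all other choices.

**Tracking.** Let $Y_t$ be $K_t-Dt$ or $S_t-Ht$. We approximate it at multiples of $g$ by a process $\hat Y$ that rarely changes. Put $\lambda=\lceil\log_2g\rceil$. Let $\nu(i)$ be the largest $\nu\le\lambda$ such that $2^\nu$ divides $i$, and put $\theta_\nu=g(3-2^{(\nu-\lambda)/4})$. Starting from $\hat Y_0=0$, define

$$\hat Y_{ig}=\begin{cases}\hat Y_{(i-1)g}&\text{if }|Y_{ig}-\hat Y_{(i-1)g}|\le\theta_{\nu(i)},\\ g\lfloor Y_{ig}/g\rfloor&\text{otherwise (an update).}\end{cases}\tag{1}$$

The tolerance is smaller at indices divisible by large powers of two, which makes updates cheap to locate. Adding back the drifts gives $\hat K$ and $\hat S$, within $3g$ of $K$ and $S$.

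This is the *model-free version*. The *draft-aware version* instead uses $\hat S_t=-\log Q(W_{1:t})-\hat K_t$, which is also within $3g$ of $S_t$. All these quantities are defined along every path of the tree.

**Checkpoints.** The empty prefix is a checkpoint. After a checkpoint at time $\tau$, the next one is the first multiple $t>\tau$ of $g$ with

$$\hat K_t-\hat K_\tau\ge DL+7g\qquad\text{or}\qquad t-\tau\ge2L.\tag{2}$$

The text between consecutive checkpoints is a *stretch*. An *epoch* consists of $J$ stretches.

**Thresholds and weights.** Consider an epoch that starts at $u$, and put $R(u)=0$. For a checkpoint $z$ in this epoch with previous checkpoint $v$, define

$$R(z)=\max\{R(v),\ \hat S(z)-\hat S(u)-7g\},\qquad r(z)=R(z)-R(v),\qquad m(z)=P(z\mid u)e^{R(z)}.\tag{3}$$

**Pseudocode 1: one epoch.**

1. Start with the single node $u$, of weight $m(u)=1$. Let $Z$ denote the current total weight.
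2. Repeat for $J$ rounds:
   - Replace each node $v$ by all its next checkpoints $z$, with weights $m(v)P(z\mid v)=m(z)e^{-r(z)}$.
   - Test these in lexicographic order. If $U_z\le e^{-r(z)}$, set the weight of $z$ to $m(z)$. Otherwise delete $z$.
   - As soon as $Z>1+\eta$, *halt* and go to step 3.
3. Select one node, each with probability equal to its weight divided by $1+2\eta$. With the remaining probability select $u$.
4. If step 2 halted or $u$ was selected, the epoch *fails*. In that case, continue from the selected node to the end of the epoch by ordinary sampling from $P$.

We run epochs until there are $T$ tokens, and then truncate.

**Draft tree generation and verification.** Step 2 does not require the target's values along every continuation. For each current node $v$, the drafter lists the descendants $z$, at most $3L$ tokens deeper, with

$$U_z\le Be^{-g}\,m(v)\,Q(z\mid v).\tag{4}$$

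The target is evaluated along the paths to these nodes. If the paths contain more than $B$ prefixes, several passes are used. App. B.2 shows that these evaluations suffice to run the round exactly.

**Detection.** A *description* $d$ lists the checkpoint times, the values of $\hat S$ there, and which epochs failed. Through (3) it assigns a rate $r_t(d)\ge0$ to each position. We set this rate to zero away from checkpoints, in failed epochs, and in a truncated last epoch. App. B.3 gives code lengths with $\sum_de^{-\mathrm{len}(d)}\le1$. The detector reports $p=\min\{1,1/\mathcal E\}$, where

$$\mathcal E=\sum_de^{-\mathrm{len}(d)}\prod_{t\le T}e^{r_t(d)}\,\mathbf 1\{U_{w_{1:t}}\le e^{-r_t(d)}\}.\tag{5}$$

For a fixed text, each product has mean one. So $p$ is valid by Markov's inequality.

### 3.2 THEORETICAL GUARANTEES

Throughout this subsection, $L\ge1$ and $G\ge C_0\log\log B$.

**Unbiasedness and speed.** The first result gives **R1** and **R2**.

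**Theorem 3.1 (Unbiasedness and speed).** *Under Assumption 1, both versions of the decoder output a text with law exactly $P$ and have speed at least $L$.*

**Detectability.** The deficit is essentially the length of the true description. This gives **R3**.

**Theorem 3.2 (Detectability).** *Under Assumption 1, the detector (5) achieves*

$$L\Delta\le\min\Big\{\kappa\log\Big(1+\frac{\sqrt L}G\Big)+C,\ \ \frac{CL}{G^2}\Big\},$$

*where $\kappa=1$ in the draft-aware version and $\kappa=2$ in the model-free version.*

**Optimality.** The converse allows arbitrary keys, adaptive trees, backtracking, reuse of earlier passes and unlimited output delay. This gives **R4**.

**Theorem 3.3 (Converse).** *Under Assumptions 1 and 2, every scheme of speed at least $L$ satisfies*

$$L\Delta\ge\max\Big\{\log\frac{\sqrt L}G-C,\ \ c\log\Big(1+\frac L{G^2}\Big)\Big\}.$$

*Moreover, no unbiased decoder has speed above $(\log B+C\log\log B)/D$.*

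The three theorems together give the main result.

**Corollary 3.4 (The trade-off).** *Under Assumptions 1 and 2,*

$$L\,\Delta^*(B,L)=\Theta\!\left(\log\Big(1+\frac L{(\log B-DL)^2}\Big)\right),$$

*and a model-free detector attains this order. If $G\le\sqrt L$, then*

$$L\,\Delta^*(B,L)=\log\frac{\sqrt L}{\log B-DL}+O(1).$$

### 3.3 EFFECTS OF THE SLACK

**The trade-off changes form at $G=\sqrt L$.** Slack $G$ means giving up about $G/D$ tokens per pass. Corollary 3.4 says what this buys.

| Slack $G$ | Optimal loss per pass |
|---|---|
| $C_0\log\log B$ | $\frac12\log L-\log\log L+O(1)$ |
| $L^\beta$ with $0<\beta<\frac12$ | $(\frac12-\beta)\log L+O(1)$ |
| $\sqrt L$ | $\Theta(1)$ |
| above $\sqrt L$ | $\Theta(L/G^2)$ |

A pass that uses its whole budget has length $L\pm O(\sqrt L)$. Its endpoint can be rounded to a grid of spacing about $G$, which leaves about $\sqrt L/G$ candidate positions. Once $G$ exceeds $\sqrt L$, one correction serves about $G^2/L$ passes.

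**Token-by-token verification cannot reach the frontier.** Call a decoder *token-by-token* if, for every $t$, the prefix $W_{1:t}$ is determined by the key and by $P$ at prefixes of length less than $t$. This class contains Gumbel-max and SynthID sampling. It also contains the decoders of He et al. (2026) and Liu et al. (2026), and vocabulary partitioning with any branching factor.

**Proposition 3.5.** *Under Assumptions 1 and 2, every token-by-token decoder has $\Delta\ge c$, for every detector and every $B$.*

Larger trees therefore never close the deficit of these decoders. The deficit of ours tends to zero, even within $O(\log\log B)$ tokens per pass of the maximal speed.

## 4 DISCUSSION

Speed and detectability draw on one budget of $\log B$ nats. Producing $L$ tokens per pass uses $DL$ of it, and the remainder determines the loss of evidence. Ambiguity about the branch need not cost anything. Ambiguity about the end of a pass must be paid for at high speed.

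The results concern long texts and large trees, and we report no experiments. Our drafter enumerates all continuations of length up to $3L$, which is polynomial in $B$ but impractical. The decoder commits its output once per epoch. Its keys depend on the whole prefix, so we claim no robustness to edits. The converse relies on Assumption 2, which excludes draft errors that can be learned during generation. Finally, for model-free detectors we determine the coefficient of $\log(\sqrt L/G)$ only up to a factor of two.

## REFERENCES

- S. Aaronson. Watermarking of large language models. Simons Institute talk, 2023.
- D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.*, 1992.
- Anonymous. Tree-based speculative decoding for watermark generation via vocabulary partitioning. Submitted to *ICLR*, 2027.
- D. Bahri and J. Wieting. A watermark for black-box language models. arXiv:2410.02099, 2024.
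- É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, 1997.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- R. Chen et al. TTMark: Pairwise distortion-free watermarking beyond single-token entropy. arXiv:2609.36372, 2026.
- S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.
- E. Giboulot and T. Furon. WaterMax: Breaking the LLM watermark detectability-robustness-quality trade-off. *NeurIPS*, 2024.
- W. He, X. Li, L. Shen, W. Su and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. *ICLR*, 2026.
- D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- Z. Hu and H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. *NeurIPS*, 2024.
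- S. Kobus and D. Gündüz. Speculative sampling via exponential races. 2025.
- T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- Y. Liu, S. Wan, Z. Gao and D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858, 2026.
- X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. *ASPLOS*, 2024.
- T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
- S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.
- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 2009.
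- T. Sander et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026.
- V. Vovk and R. Wang. E-values: Calibration, combination and applications. *Ann. Statist.*, 2021.

## A RELATED WORK

**Watermarking for LLMs.** Giboulot & Furon (2024) and Bahri & Wieting (2024) select among sampled chunks of text, the latter without bias. Chen et al. (2026) watermark pairs of tokens. The idea of watermarking a whole continuation comes from this line of work, which spends target evaluations on detectability. Lattimore (2026) proves lower bounds for sequential watermarks with a random, unknown model. Proposition 3.5 is an elementary statement in that spirit.

**Speculative decoding.** Kobus & Gündüz (2025) relate speculation to channel simulation and KL divergence. Pankratov & Alistarh (2025) bound the speed of deterministic drafts when next-token distributions are independent across prefixes, and Assumption 2 is modeled on theirs. Pan (2026) gives information-spectrum bounds for a random target in terms of the same log-likelihood ratio as our $K_t$. We do not claim the first-order speed $\log B/D$ as new.

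**Watermarking with speculative decoding.** Hu & Huang (2024) prove a single-draft impossibility result. He et al. (2026) attain maximal acceptance together with maximal strength, where strength presumes a detector that knows $P$. Sander et al. (2026) reuse the draft's races for the replacement token and keep the acceptance rate of block verification. The closest works are the tree decoders of Anonymous (2027) and Liu et al. (2026). The latter keeps the full Gumbel-max signal with any number of drafts. Theorem 3.3 applies to all these decoders, and Proposition 3.5 separates our scheme from the last two. We know of no earlier matching bounds that relate tree size, speed and detection.

**Tools.** Reweighting by inverse inclusion probabilities is due to Horvitz & Thompson (1952). The analysis of (1) is dyadic chaining. We convert $p$-values by a standard calibrator (Vovk & Wang, 2021). Bounding what an adaptive search can find below an unexplored node follows Aldous (1992) and Pemantle (2009). The $1/G^2$ regime is analogous to the correction of Brunet & Derrida (1997) for branching systems with a population cap.

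## B PROOFS OF MAIN RESULTS

### B.1 Two elementary facts

Assumption 1 implies $D,H\le b$. It also bounds the increments of $K$ and $S$ by $b$ in absolute value.

**Lemma B.1.** *Let $Y_t$ be $K_t-Dt$ or $S_t-Ht$, and let $\tau\le\tau'\le\tau+n$ be bounded stopping times. Then*

$$\mathbb P\Big(\max_{s\le n}|Y_{\tau+s}-Y_\tau|\ge x\,\Big|\,\mathcal F_\tau\Big)\le Ce^{-cx^2/n},\qquad\big|\mathbb E[Y_{\tau'}-Y_\tau\mid\mathcal F_\tau]\big|\le2b.$$

*In particular, the maximum has conditional mean at most $C\sqrt n$.*

*Proof.* The martingale $\mathbb E[Y_{\tau+n}-Y_\tau\mid\mathcal F_{\tau+s}]$ stays within $b$ of $Y_{\tau+s}-Y_\tau$. Its increments are therefore bounded by $4b$. Apply the maximal Azuma inequality and optional stopping. ∎

For $\sigma\ge1$, the sum of $e^{-|x|/\sigma}$ over any translate of $\mathbb Z$ is at most $4\sigma$. So a number $x$ in a known translate of $\mathbb Z$ can be encoded *at scale $\sigma$*, with length

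$$\log\sigma+|x|/\sigma+2.\tag{6}$$

### B.2 Proof of Theorem 3.1

We may assume $G\le a/2$. Then $a/2\le DL\le a$, and $12\log a\le g\le\min\{L,DL/27\}$.

**Deterministic bounds.** Every stretch has length at most $2L+g\le3L$. The first condition in (2) fails $g$ tokens before the stretch ends. Hence the increment $\delta K$ of $K$ over a stretch satisfies

$$\delta K\le DL+(13+b)g.\tag{7}$$

Call the stretch *capped* if that condition also fails at its end. An uncapped stretch has $\delta K\ge DL+g$.

Since $\hat S(z)-\hat S(u)$ is within $6g$ of $-\log P(z\mid u)$, definition (3) gives

$$m(z)\ge e^{-13g}\ \text{ always},\qquad m(z)\le e^{-g}\ \text{ if }r(z)>0.\tag{8}$$

A test with $r(z)=0$ changes nothing. So $Z\le1+\eta+e^{-g}\le1+2\eta$ at all times, and step 3 is well defined.

**Unbiasedness.** Condition on $P$ and on the earlier epochs. Pseudocode 1 tests each $U_z$ at most once, and earlier epochs tested no strict descendant of $u$. Each test therefore preserves the conditional mean of the tested weight.

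Fix a possible endpoint $y$ of the epoch. Let $M_y$ be the sum of $\mathrm{weight}(z)P(y\mid z)$ over current nodes $z$ that are prefixes of $y$. Replacing a node by its next checkpoints leaves $M_y$ unchanged. Thus $M_y$ is a martingale with finitely many steps, and so is $Z=\sum_yM_y$. The epoch outputs $y$ with probability

$$\mathbb E\Big[\frac{M_y}{1+2\eta}+\Big(1-\frac Z{1+2\eta}\Big)P(y\mid u)\Big]=P(y\mid u).$$

Induction over epochs proves unbiasedness.

**Failure probability.** By (8), the conditional variance of a test is at most $e^{-g}$ times the tested weight. The tested weights in one round sum to at most $2$. So the final $Z$ has variance at most $2Je^{-g}$, and halting has probability at most $2Je^{-g}/\eta^2\le\eta$. The node $u$ is selected with probability at most $2\eta$. An epoch therefore fails with probability at most $3\eta$.

**The draft tree suffices.** If $z$ passes its test, then (7) and (8) give

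$$U_z\le\frac{m(v)P(z\mid v)}{m(z)}\le m(v)Q(z\mid v)e^{DL+(26+b)g}\le Be^{-g}m(v)Q(z\mid v).$$

So $z$ is listed in (4). The target's values along the path to a listed node determine whether it is a next checkpoint, and also its rate and weight. Hence all survivors are found.

The total $Z$ can increase only at a survivor $z$. At that moment, the untested checkpoints are those below later current nodes, or at or below later siblings of the nodes on the path from $v$ to $z$. Each such sibling $y$ carries total weight $m(v)P(y\mid v)$, which is known from the evaluated distributions. So the halting time can be computed. After a halt, we may select among these aggregated nodes in step 3, since completion by ordinary sampling gives the same law. Drafting thus only implements Pseudocode 1 and does not alter it.

**Speed.** The numbers $U_z$ strictly below the current nodes are independent of all earlier tests. At each of at most $3L$ depths, (4) lists at most $2Be^{-g}$ nodes in expectation. Each listed node needs at most $3L$ evaluations. A failure costs at most $3LJ$ further passes. The conditional expected number of passes in an epoch is therefore at most

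$$J(1+18L^2e^{-g}+9\eta L)\le J(1+1/L).$$

A capped stretch has length at least $2L$ and $\delta K<DL+13g\le\frac32DL$. By Lemma B.1, this has conditional probability at most $Ce^{-cL}$. So $\delta K$ has conditional mean at least $DL+g-1$. By Lemma B.1 again, a stretch has conditional mean length at least $L+(g-1-2b)/D\ge L+2$.

Optional stopping now bounds the number $M$ of epochs:

$$\mathbb EM\le\frac{T+3LJ}{J(L+2)}.\tag{9}$$

The speed is at least $(L+2)/(1+1/L)\ge L$. ∎

### B.3 Proof of Theorem 3.2

It suffices to treat $G\le a/2$. Indeed, the case $G=a/2$ gives $\Delta\le C/a^2$, which implies both bounds for larger $G$.

Let $d$ be the true description. In a successful epoch ending at $y$, every checkpoint passed its test. By (8), this epoch contributes $R(y)\ge-\log P(y\mid u)-13g$ to the logarithm of the product in (5). A failed or truncated epoch has surprisal at most $3LJb$. Hence

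$$\mathbb E[-\log p]\ge\mathbb ES_T-\mathbb E\,\mathrm{len}(d)-(13g+9\eta LJb)\,\mathbb EM-3LJb.$$

By (9), the last two terms contribute $O(a^{-2})$ to $\Delta$. So does one failure bit per epoch. It remains to encode the checkpoints and the values of $\hat S$. We give two codes and use the one with the smaller bound. Each ends with the epoch that reaches time $T$, so each is self-delimiting.

**First code: describe each stretch.** Put $\sigma=1+\sqrt L/g$, and consider a stretch of length $\ell$. Encode $(\ell-L)/g$ at scale $\sigma$. If the stretch is uncapped, then

$$D|\ell-L|\le|\delta K-D\ell|+(13+b)g.$$

Capping has probability at most $Ce^{-cL}$, so Lemma B.1 gives $\mathbb E|\ell-L|\le C(\sqrt L+g)$. Here and below, expectations are conditional on the start of the stretch. By (6), the expected code length is at most $\log\sigma+C$.

In the draft-aware version, next encode $(\delta\hat K-DL)/g$ at scale $1$. Given $\ell$, it lies in a known translate of $\mathbb Z$. It is $O(1)$ on uncapped stretches and $O(L)$ always, so it costs $O(1)$ in expectation. The detector then computes $\hat S$ from $\hat K$ and $Q$.

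In the model-free version, instead encode the integer $(\delta\hat S-H\ell)/g$ at scale $\sigma$. By Lemma B.1, this costs at most $\log\sigma+C$ in expectation.

By (9), there are at most $T/L+O(J)$ stretches in expectation. Since $\log\sigma\le\log(1+\sqrt L/G)+C$, the first bound follows.

**Second code: describe the trackers.** The paths of $\hat K$ and $\hat S$ determine the checkpoints and rates. We show that a tracker (1) costs $O(1/g^2)$ per token.

Suppose there is an update at an index $i$ with $\nu=\nu(i)<\lambda$. Let $j$ be the last update strictly between $i-2^\nu$ and $i$, or let $j=i-2^\nu$ if there is none. In the first case $|Y_{jg}-\hat Y_{jg}|<g$. In the second case $\nu(j)\ge\nu+1$. Either way, $|Y_{jg}-\hat Y_{jg}|\le\theta_{\nu+1}$ and $\hat Y_{(i-1)g}=\hat Y_{jg}$. Therefore

$$|Y_{ig}-Y_{jg}|>\theta_\nu-\theta_{\nu+1}=(2^{1/4}-1)\,g\,2^{(\nu-\lambda)/4}.$$

This movement occurs within a fixed window of $2^\nu g$ tokens, and $g\ge2^{\lambda-1}$. Lemma B.1 gives

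$$\mathbb P(\text{update at }i)\le C\exp\big(-c\,2^{(\lambda-\nu)/2}\big).$$

This bound holds trivially for $\nu=\lambda$.

An update changes $\hat Y/g$ by an integer of absolute value at most $2b+6$. Let the code spread probability $\frac124^{\nu-\lambda}$ evenly over these changes and give the rest to "no update". The expected length at index $i$ is at most

$$4^{\nu-\lambda}+C(1+\lambda-\nu)\exp\big(-c\,2^{(\lambda-\nu)/2}\big)\le C\,4^{\nu-\lambda}.$$

At most a fraction $2^{-\nu}$ of the indices have $\nu(i)=\nu$. So the average length per index is at most $C\sum_{\nu\le\lambda}2^{\nu-2\lambda}\le C/g$. There is one index per $g$ tokens, which gives $\Delta\le C/G^2$. ∎

### B.4 Proof of Theorem 3.3

Fix a scheme of speed at least $L$, where $1\le L\le2a/D$. Let $T$ be large in terms of the scheme and all parameters. Steps 1 and 2 use no lower bound on $G$.

#### Step 1: information about the draft's errors is lost evidence

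Put $f(\zeta,w)=T^{-1}p(\zeta,w)^{1/T-1}$. Validity gives $\mathbb E_\zeta f(\zeta,w)\le1$ for every $w$. Define a key-dependent distribution on texts of length $T$ by

$$\Pi_\zeta(w)=\frac{Q(w)f(\zeta,w)}{F(\zeta)},\qquad F(\zeta)=\sum_wQ(w)f(\zeta,w).$$

Then $\mathbb EF\le1$. Along the output, put

$$A_t=-\log\Pi_\zeta(W_{1:t}),\qquad X_t=K_t-A_t,\qquad X^*_t=\max_{t\le s\le T}X_s,\qquad\Gamma=-\mathbb EX_T.$$

The process $A$ is nondecreasing and is a function of $(W,\zeta)$. Since $X_T=-S_T+\log f-\log F$ and $\mathbb E\log F\le0$,

$$\Gamma\le(1-1/T)\big(\mathbb ES_T-\mathbb E[-\log p]\big)+b+\log T.$$

Thus $\Delta\ge\limsup_T\Gamma/T$, and it suffices to bound $\Gamma$ from below.

**Lemma B.2.** $I(K_{1:T};\zeta\mid W)\le\Gamma$.

*Proof.* For a fixed text $w$, let $\mu(k\mid w)$ be the probability, over $P$ alone, that the cumulative log ratios along $w$ equal $k=k_{1:T}$. Independence of $\zeta$ and $P$ gives $\mathbb P(W=w,K=k\mid\zeta)\le\mu(k\mid w)$. Unbiasedness gives

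$$\mathbb P(W=w,K=k)=\mu(k\mid w)\,Q(w)e^{k_T}.\tag{10}$$

Dividing, we obtain $I(W,K;\zeta)\le\mathbb ES_T$.

By Assumption 2, the marginal law of $W$ is $Q$. Gibbs' inequality then gives

$$I(W;\zeta)\ge\mathbb E\log\frac{\Pi_\zeta(W)}{Q(W)}=\mathbb ES_T-\Gamma.$$

Subtract and use the chain rule. ∎

By (10), the increments of $K$ are independent given $W$. Each has the law of a log ratio, reweighted by a density of at least $e^{-b}$. So each has variance at least $e^{-b}/b$, and it is bounded by $b$. The Berry–Esseen theorem yields, for every interval $I$ of length $x\ge1$,

$$\mathbb P(K_{t+s}-K_t\in I\mid W)\le Cx/\sqrt s.\tag{11}$$

#### Step 2: the budget of one pass

Append a last pass that queries $W$ itself. For $t\ge1$, consider the first pass that queries $W_{1:t}$ or an extension of it. The index of this pass is nondecreasing in $t$. Its level sets split the text into *segments* $(t_{i-1},t_i]$ for $1\le i\le n$, with $t_0=0$. We have $\mathbb En\le T/L+o(T)$. Put

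$$\ell_i=t_i-t_{i-1},\qquad\delta_i=K_{t_i}-K_{t_{i-1}},\qquad\rho_i=X^*_{t_i}-X_{t_i},$$

$$d_t=\max_{t\le s\le T}\big\{\tfrac D2(s-t)-(K_s-K_t)\big\}.$$

The next lemma shows that the progress $\delta_i$ of a pass and the later rise $\rho_i$ of $X$ share one budget.

**Lemma B.3.** *There are random variables $\varepsilon_i\ge d_{t_{i-1}}+d_{t_i}$ such that $s_i:=a+\varepsilon_i-\delta_i$ satisfies $s_i\ge\rho_i\ge0$, and $\ell_i\le C(a+\varepsilon_i)$. For $q=1,2$,*

$$\mathbb E\sum_i\varepsilon_i^q\le C\frac TL(\log a)^q,\qquad\mathbb E\sum_is_i\le\frac TL(G+C\log a).\tag{12}$$

*Also $\mathbb E\rho_0\le1$, and hence $\mathbb E[X_0^*-X_T^*]\le1+\Gamma$.*

*Proof.* Condition on $\zeta$ and on all answers before a given pass. Call a node *fresh* if neither it nor any descendant has been queried. The target's distributions at fresh nodes are still independent, with their original laws.

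For each fresh node $y$ queried in this pass, let $u$ be its shortest nonempty fresh prefix. For each $z$ between $u$ and $y$ with $|z|\le T$, put $j=|z|-|u|+1$ and

$$V_{u,z}=\frac{P(z\mid u)}{Q(z\mid u)}\ \max_{v\succeq z,\ |v|\le T}\ \Pi_\zeta(v\mid z)\frac{P(v\mid z)}{Q(v\mid z)}.$$

Replace the maximum by the sum over all $v$ at one depth. As the depth increases, this gives a nonnegative martingale of mean one. By Ville's inequality, $\mathbb P(V_{u,z}\ge x)\le1/x$. The same argument at the root, before any pass, gives $\mathbb P(X^*_0\ge x)\le e^{-x}$. This proves the last claim of the lemma.

Let $\xi$ be the largest of $0$ and all the numbers $\log\frac{V_{u,z}}{Bj(j+1)}$. A union bound over the $B$ queries and over $j$ gives $\mathbb P(\xi>x)\le e^{-x}$, conditionally on the past. Write $\xi_i$ for this variable in the pass that creates segment $i$. Summing over all passes gives $\mathbb E\sum_i\xi_i^q\le CT/L$.

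In that pass, one of the pairs is $u=W_{1:t_{i-1}+1}$ and $z=W_{1:t_i}$, with $j=\ell_i$. For this pair, $\log V_{u,z}\ge\delta_i-b+\rho_i$. Therefore

$$\delta_i+\rho_i\le a+b+2\log(\ell_i+1)+\xi_i.\tag{13}$$

Also $\delta_i\ge D\ell_i/2-d_{t_{i-1}}$. Together these give $\ell_i+1\le C(a+\xi_i+d_{t_{i-1}})$. Substituting this into (13) yields $\delta_i+\rho_i\le a+\varepsilon_i$, with

$$\varepsilon_i=3\log a+2\xi_i+d_{t_{i-1}}+d_{t_i}.$$

By Lemma B.1 and a union bound over $s$, we have $\mathbb P(d_t>x)\le Ce^{-cx}$. For a large constant $C'$, it follows that

$$\mathbb E\sum_{i=0}^nd_{t_i}^q\le(C'\log a)^q\,\mathbb E(n+1)+\sum_{t=0}^T\mathbb E\big[d_t^q;\,d_t>C'\log a\big]\le C\frac TL(\log a)^q.$$

This proves the first bound in (12). The second follows from

$$\sum_is_i=an+\sum_i\varepsilon_i-K_T,\qquad\mathbb EK_T\ge DT-b.\tag{14}$$

∎

Since $s_i\ge0$, (12) forces $G\ge-C\log a$. This also rules out speed $2a/D$, and so proves the speed limit in Theorem 3.3.

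From now on $G\ge C_0\log a$. Then $\sum_is_i$ and $\sum_i\varepsilon_i$ both have mean at most $CGT/L$.

#### Step 3: a fast scheme reveals its pass boundaries

We prove

$$\Gamma\ge\frac TL\Big(\log\frac{\sqrt L}G-C\Big).\tag{15}$$

Since $\Gamma\ge0$ by Lemma B.2, we may assume $G\le\sqrt L$, so that $L=\Theta(a)$. We may also assume $\Gamma\le(T/L)\log L$. Put $h=\lceil G\rceil$ and

$$k_i=\lfloor K_{t_i}/h\rfloor,\qquad\alpha_i=\lfloor A_{t_i}/h\rfloor,\qquad\Xi=\big(\lfloor t_i/h\rfloor,\,k_i\big)_{1\le i\le n}.$$

*The key and text nearly determine $\Xi$.* For each $i$, we send a bit that says whether $i=n$, and three integers at scale $1$.

1. Send $k_i-k_{i-1}-\lfloor a/h\rfloor$. Its absolute value is at most $(s_i+\varepsilon_i)/h+2$.
2. Send $(k_i-\alpha_i)-(k_{i-1}-\alpha_{i-1})$. Its absolute value is at most
$$|X_{t_i}-X_{t_{i-1}}|/h+2\le\big(\rho_i+\rho_{i-1}+X^*_{t_{i-1}}-X^*_{t_i}\big)/h+2.$$
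3. A receiver holding $(W,\zeta)$ now knows $\alpha_i$. It can compute $\hat t_i=\max\{t\le T:A_t<(\alpha_i+1)h\}$, which is at least $t_i$. Send $\lfloor\hat t_i/h\rfloor-\lfloor t_i/h\rfloor$.

To bound the third integer, note that

$$K_{\hat t_i}-K_{t_i}=(X_{\hat t_i}-X_{t_i})+(A_{\hat t_i}-A_{t_i})\le\rho_i+h.$$

So $\hat t_i-t_i\le\frac2D(\rho_i+h+d_{t_i})$.

By Lemma B.3, and since $\log L\le CG$, the absolute values of all these integers have expected sum at most $CT/L$. By (6),

$$\mathrm{Ent}(\Xi\mid W,\zeta)\le CT/L.\tag{16}$$

*$\Xi$ is informative about $K$.* Put $t_i'=h\lfloor t_i/h\rfloor$. The path $K$ always lies in the set

$$\mathcal K(\Xi)=\{x:\ |x_{t_i'}-hk_i|\le(b+1)h\ \text{ for }0\le i\le n\}.$$

Fix $W$ and $\Xi$, and draw a new path from the law of $K$ given $W$ alone. By independence of the increments and (11), it lies in $\mathcal K(\Xi)$ with probability at most

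$$\prod_i\min\Big\{1,\ \frac{Ch}{\sqrt{t_i'-t_{i-1}'}}\Big\}.$$

A law supported on a set of prior probability $\beta$ has divergence at least $\log(1/\beta)$ from the prior. Hence $I(K;\Xi\mid W)$ is at least the expected negative logarithm of this product.

If $s_i\le a/2$, then $\delta_i\ge a/2$, so $t_i'-t_{i-1}'\ge a/(2b)-h\ge cL$. Each such segment contributes at least $\log(\sqrt L/G)-C$, and no segment contributes a negative amount.

By (14), $\mathbb En\ge(T/L)(1-CG/a)$. By (12), at most $(T/L)\,CG/a$ segments have $s_i>a/2$ in expectation. Since $(G/a)\log L\le C$, we conclude that

$$I(K;\Xi\mid W)\ge\frac TL\Big(\log\frac{\sqrt L}G-C\Big).$$

Finally, $I(K;\Xi\mid W)\le I(K;\zeta\mid W)+\mathrm{Ent}(\Xi\mid W,\zeta)$. Lemma B.2 and (16) now give (15).

Choose $c_0$ small. For $G\le c_0\sqrt L$, (15) also gives $L\Delta\ge\frac12\log(\sqrt L/G)\ge c\log(1+L/G^2)$.

#### Step 4: a slower scheme still reveals the drift of $K$

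Let $G>c_0\sqrt L$. Considering $G\le a/2$ and $G>a/2$ separately shows that $\sqrt a\le CG$. We prove $\Gamma\ge cT/G^2$. This completes the proof, because $L/G^2\ge\log(1+L/G^2)$.

Call a time *good* if its segment has $\varepsilon_i\le a$ and $s_i\le C_1G$. For a large constant $C_1$, at most $T/10$ times are bad in expectation, for the following reasons.

- Segments with $\varepsilon_i>a$ have total length at most $C\sum_i\varepsilon_i^2/a$. This has mean at most $CT(\log a)^2/a$.
- Every other segment has length at most $\ell_0:=\lceil Ca\rceil$. If $G\le a/2$, those with $s_i>C_1G$ have expected total length at most $\ell_0\,\mathbb E\sum_is_i/(C_1G)\le CT/C_1$.
- If $G>a/2$, then $\varepsilon_i\le a$ already implies $s_i\le a+\varepsilon_i+d_{t_{i-1}}\le3a\le6G$.

Define the following estimate, which is a function of $(W,\zeta)$:

$$\tilde K_t=\min_{t\le s\le t+\ell_0}\{A_s-D(s-t)\}.$$

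Let $\omega_t=\max_{t\le s\le t+\ell_0}|K_s-K_t-D(s-t)|$. Lemma B.1 gives $\mathbb E\omega_t\le C\sqrt a\le CG$. The difference $K_t-\tilde K_t$ is within $\omega_t$ of $\max_{t\le s\le t+\ell_0}X_s$. If $t$ is good, its segment ends in this window, so that maximum lies in $[X^*_{t+\ell_0}-C_1G,\ X^*_t]$.

Let $\ell=\lceil\vartheta G^2\rceil$, where the constant $\vartheta$ is chosen below and is large enough that $\ell\ge\ell_0$. We may assume $\Gamma\le T/\ell$, since otherwise we are done. For $1\le t\le T-2\ell$, put

$$e_t=\big|(K_{t+\ell}-K_t)-(\tilde K_{t+\ell}-\tilde K_t)\big|.$$

If $t$ and $t+\ell$ are both good, then

$$e_t\le C_1G+(X^*_t-X^*_{t+2\ell})+\omega_t+\omega_{t+\ell}.$$

Since $X^*$ is nonincreasing, $\sum_t\mathbb E[X^*_t-X^*_{t+2\ell}]\le2\ell(1+\Gamma)\le3T$. By Markov's inequality, there is a constant $C_2$, independent of $\vartheta$, such that

$$\sum_t\mathbb P(e_t\le C_2G)\ge T/2.$$

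If $K$ and $\zeta$ were independent given $W$, then (11) would bound each of these probabilities by $CC_2/\sqrt\vartheta$. Choose $\vartheta$ so that this is at most $1/16$. Data processing gives

$$I(K_{t+\ell}-K_t;\zeta\mid W)\ge\mathbb P(e_t\le C_2G)\log16-\log2.$$

The right-hand sides sum to at least $T\log2$. So over some residue class of $t$ modulo $\ell$, they sum to at least $(T/\ell)\log2$. The increments in one class are independent given $W$. Their mutual informations with $\zeta$ therefore sum to at most $I(K;\zeta\mid W)$. By Lemma B.2, $\Gamma\ge(T/\ell)\log2$. ∎

### B.5 Proof of Proposition 3.5

We use the notation of Step 1, which does not involve the speed. Condition on $\zeta$ and on $P$ at all prefixes of length less than $t$. This fixes $v=W_{1:t}$ and leaves the law of $P(\cdot\mid v)$ unchanged. Put

$$x_w=\frac{P(w\mid v)}{Q(w\mid v)},\qquad y_w=\Pi_\zeta(w\mid v)\,x_w.$$

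Then $X_{t+1}-X_t\le\log\max_wy_w$ and $\mathbb E\sum_wy_w=1$. Let $w^*$ maximize $\Pi_\zeta(\cdot\mid v)$, with value $1-\beta$. We bound $\mathbb E\log\max_wy_w$ in two ways.

First, $\sum_wy_w-\max_wy_w\ge e^{-b}\beta$. Since $\log y\le y-1$, this gives $\mathbb E\log\max_wy_w\le-e^{-b}\beta$.

Second, $\max_wy_w\le x_{w^*}(1+e^{2b}\beta)$. On $[e^{-b},e^b]$ we have $x-1-\log x\ge c(\log x)^2$. Assumption 2 therefore gives $\mathbb E\log x_{w^*}\le-c/b$. Hence $\mathbb E\log\max_wy_w\le-c/b+e^{2b}\beta$.

For every $\beta$, one of these two bounds is at most a fixed negative constant. Summing over $t$ gives $\Gamma\ge cT$, and so $\Delta\ge c$. ∎
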